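\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\calC{\mathcal{C}}
\def\calF{\mathcal{F}}
\def\calL{\mathcal{L}}
\def\calT{\mathcal{T}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\thetabar{{\overline{\theta}}}
\def\pE{\widetilde{\mathbb E}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{\Large\bf The optimal gain from Singleton Arc Consistency \\ in MAP-MRF relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much an LP relaxation of a MAP-MRF problem can gain from a failed Singleton Arc Consistency test at tolerance $\varepsilon$. Lev-Ran, Arkhipov and Kolmogorov proved that adding triplets allows the cost of the tested label to be raised by $\varepsilon/B$. Their branching factor $B$ can be exponential in the number $K$ of deleted labels. We determine the worst-case gain as a function of the cluster size. Clusters of size $k$ always give $\varepsilon\,2^{-O(K/k^2)}$, and there are instances with three labels per node on which they give at most $\varepsilon\,2^{-\Omega(K/k^2)}$. On $n$ nodes, clusters of size $\Theta(\sqrt n)$ are necessary and sufficient to guarantee a constant fraction of $\varepsilon$. We also show that a single auxiliary node removes the loss: with it, at most $K$ triplets always give the full gain $\varepsilon$.
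\end{abstract}

\section{Introduction}
The subject of this paper is the discrete optimization problem
\begin{equation}\label{eq:objective}
\min_{x\in\calX} f[\theta](x),\qquad f[\theta](x)=\sum_{v\in V}\theta_v(x_v)+\sum_{\{u,v\}\in E}\theta_{uv}(x_u,x_v).
\end{equation}
Here $(V,E)$ is a graph, node $v$ takes its label from a finite set $\calX_v$, the costs are real numbers, and $\calX=\prod_v\calX_v$. In machine learning the problem is called MAP inference in Markov random fields (MAP-MRF). In constraint programming it is called the Weighted CSP~\cite{Cooper}.

\myparagraph{LP relaxations and tightening}
Lower bounds for~\eqref{eq:objective} are commonly obtained from an LP relaxation that is strengthened by adding clusters of nodes~\cite{SMG,Werner}. A rule for choosing clusters should come with a guarantee of progress. For example, a cycle that is frustrated with margin $\varepsilon$ raises the bound by $\varepsilon$~\cite{SCL}.

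Lev-Ran, Arkhipov and Kolmogorov~\cite{LAK} recently gave a more general rule, based on Singleton Arc Consistency (SAC). They keep the tuples whose cost is within $\varepsilon$ of the minimum, fix one node to a label, and run arc consistency. If the run fails, they add one triplet for each of the $K$ deleted labels. Their main theorem says that the cost of the fixed label can then be raised by $\varepsilon/B$. The number $B$ counts paths in a directed acyclic graph built from the run. It is 1 for a cycle, but in general it can be exponential in $K$.

We determine how much of this loss is necessary, and show how to avoid it. Our results, stated formally in Section~\ref{sec:theory}, are the following.
\begin{enumerate}
\item[(1)] Clusters of size $k$ give gain $\varepsilon\,2^{-O(K/k^2)}$, whatever the branching factor and the number of labels. If the run deletes labels at $n$ nodes, they also give $\varepsilon(1-2^{-\Omega(k^2/n)})$ once $k$ exceeds a constant multiple of $\sqrt n$.
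\item[(2)] The exponent $K/k^2$ is optimal up to a constant factor, for all $k$ from 3 to a constant multiple of $\sqrt K$. This holds even if every cluster of size at most $k$ is added.
\item[(3)] If one auxiliary node is allowed, then at most $K$ triplets give gain $\varepsilon$ for every failed run. Minimizing over the new node returns the original objective.
\end{enumerate}

\myparagraph{Other related work}
Virtual Arc Consistency~\cite{Cooper} also turns a run of arc consistency into a dual step, and it too divides each cost among the deletions that use it. Dlask, Werner and de Givry~\cite{DWG} turn SAC runs into super-reparameterizations. These need no new factors, but they change the objective. The auxiliary node in (3) selects one case of a disjunction, in the spirit of disjunctive programming~\cite{Balas}.

Exponentially small values of the basic relaxations are known for Horn satisfiability~\cite{GZ}. Gaps of the basic LP carry over to $\Omega(\log n/\log\log n)$ levels of the Sherali--Adams hierarchy, up to a fixed additive error~\cite{GT}. The result closest to (2) is due to G\"o\"os et al.~\cite{Goos}. They give $n$-variable formulas with constant-width resolution refutations whose Sherali--Adams refutations of degree $n^{o(1)}$ need coefficients $\exp(n^{\Omega(1)})$. Result (2) is a bound of the same kind, with the optimal exponent and the optimal range of $k$. We borrow their plan of hiding one path among random extra paths, and of accumulating a constant factor over many blocks. Their proof goes through approximate degree, while we construct a fractional solution explicitly.

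The proof of (1) adapts Aldous' ``sample, then descend'' algorithm for local search~\cite{Aldous}. We analyze it inside the LP by a symmetry argument, as in the sampling lemma of G\"artner and Welzl~\cite{GW}.

\section{Background}\label{sec:background}
We mostly follow the notation of~\cite{LAK}. The Iverson bracket is written $\ind{\cdot}$.

\subsection{LP relaxation}
Let $\calF$ be a family of non-empty subsets of $V$, called \emph{factors}. We assume that it contains all nodes and edges and is closed under taking non-empty subsets. Each factor $\alpha$ has a cost table $\theta_\alpha$ on $\calX_\alpha=\prod_{v\in\alpha}\calX_v$, and $f[\theta](x)=\sum_{\alpha\in\calF}\theta_\alpha(x_\alpha)$. A \emph{tuple} is a factor together with one of its labelings. To \emph{add a cluster} means to insert it and its non-empty subsets into $\calF$, with zero costs on the new factors.

Let $J$ consist of the pairs of factors $(\alpha,\beta)$ with $\beta\subset\alpha$ and $|\alpha|=|\beta|+1$. Let $\calC(\calF)$ be the cone of vectors $\mu\ge0$, indexed by tuples, such that
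\begin{equation}\label{eq:marg}
\sum_{x_\alpha:\;x_\alpha|_\beta=x_\beta}\mu_\alpha(x_\alpha)=\mu_\beta(x_\beta)\qquad\text{for all }(\alpha,\beta)\in J,\ x_\beta\in\calX_\beta .
\end{equation}
The \emph{local polytope} consists of those $\mu\in\calC(\calF)$ in which every $\mu_\alpha$ sums to one. The relaxation minimizes $\langle\theta,\mu\rangle$ over this polytope.

\myparagraph{Reparameterizations and the dual problem}
Multipliers $\lambda$ for~\eqref{eq:marg} define the \emph{reparameterization}
\[
\theta^\lambda_\beta(x_\beta)=\theta_\beta(x_\beta)+\sum_{(\alpha,\beta)\in J}\lambda_{\alpha\beta}(x_\beta)-\sum_{(\beta,\beta')\in J}\lambda_{\beta\beta'}(x_{\beta'}).
\]
It satisfies $f[\theta^\lambda]=f[\theta]$, and $\langle\theta^\lambda,\mu\rangle=\langle\theta,\mu\rangle$ for $\mu\in\calC(\calF)$. The quantity $\Phi(\theta)=\sum_\alpha\min\theta_\alpha$ is a lower bound on $f[\theta]$, and the value of the relaxation is $\max_\lambda\Phi(\theta^\lambda)$~\cite{Werner}.

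\subsection{Singleton Arc Consistency}
Fix $\varepsilon>0$. A tuple $(\alpha,x_\alpha)$ with $|\alpha|\le2$ is \emph{inactive} if $\theta_\alpha(x_\alpha)>\min\theta_\alpha+\varepsilon$, and \emph{active} otherwise. Let $\calY_v$ be the set of active labels of $v$. The arc consistency (AC) algorithm starts from the active tuples. It deletes a label $a$ of $v$ whenever some neighbor $u$ has no remaining label $b$ with $(b,a)$ active. The SAC test~\cite{DB} for $s\in\calY_r$ restricts $r$ to the label $s$ and runs AC. The test \emph{fails} if some node loses all its labels. We record a failed run as follows.

\begin{definition}\label{def:ref}
A \emph{refutation} of $s\in\calY_r$ of length $K$ is a sequence $(u_i,v_i,a_i)_{i=1}^K$ of nodes $u_i\ne v_i$ and labels $a_i\in\calX_{v_i}$ with the following properties. The pairs $(v_i,a_i)$ are distinct, $(v_K,a_K)=(r,s)$, and $v_i\ne r$ for $i<K$. For every $i$ and every $b\in\calX_{u_i}$ (only $b=s$ if $u_i=r$), at least one of these holds:
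\begin{enumerate}
\item[(i)] the label $b$ of $u_i$, or the pair $(b,a_i)$ on $\{u_i,v_i\}$, is an inactive tuple;
\item[(ii)] $(u_i,b)=(v_j,a_j)$ for some $j<i$.
\end{enumerate}
\end{definition}

Every failed test gives a refutation: $a_i$ is the $i$-th deleted label, and $u_i$ is the neighbor responsible for the deletion. If the run ends by emptying a node $v\ne r$, we append $(v,r,s)$.

\section{Optimal SAC tightening}\label{sec:theory}
Fix the current factors $\calF$, the current costs $\theta$, and a refutation of $s\in\calY_r$ of length $K$. Let $n\le K$ be the number of distinct nodes among $v_1,\ldots,v_K$. We say that an enlarged family $\calF'$ \emph{gives gain $\delta$} if it admits a reparameterization $\thetabar$ with
\begin{equation}\label{eq:gain}
\min\thetabar_\alpha\ge\min\theta_\alpha\quad\text{for all }\alpha\in\calF',\qquad\qquad\thetabar_r(s)\ge\theta_r(s)+\delta.
\end{equation}
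In these terms, \cite[Theorem 4]{LAK} states that the triplets $\{r,u_i,v_i\}$ give gain $\varepsilon/B$, where $B$ is the largest branching factor of the run. This section states our results. All proofs are deferred to the appendix.

Let $U$ be the set of all nodes $u_i,v_i$. For $k\ge3$, let $\calF^{(k)}$ be obtained from $\calF$ by adding every cluster $\alpha\subseteq U$ with $r\in\alpha$ and $|\alpha|\le k$. This family contains the triplets of~\cite{LAK}.

\begin{theorem}\label{th:clusters}
For every $k\ge3$, the family $\calF^{(k)}$ gives gain $\varepsilon\,2^{-144K/k^2}$. More precisely, if $q=\lfloor(k-1)/4\rfloor\ge2$, then it gives gain
\[
\varepsilon\cdot\max\Big\{\,4^{-\lceil K/q^2\rceil},\ \ 1-2^{-\lfloor q^2/n\rfloor}\,\Big\}.
\]
\end{theorem}

The reason for the square is as follows. Suppose that a labeling with $x_r=s$ uses a deleted label. By following the reasons for deletion for $2q$ steps, we find either an inactive tuple or $2q$ earlier deleted labels that the labeling also uses. A random sample of $q$ out of $q^2$ deletions is large enough to detect $2q$ given ones. Hence a block of $q^2$ deletions costs only a constant factor.

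The next theorem shows that no choice of clusters or messages gives a better exponent.

\begin{theorem}\label{th:optimal}
There is an absolute constant $c>0$ with the following property. For all $\varepsilon>0$, $k\ge3$ and $K\ge k^2/c$, there is an instance of~\eqref{eq:objective}, with at most three labels per node and at most $K$ labels in total, such that:
\begin{enumerate}
\item[(a)] $\Phi(\theta)=0$, and this is the value of the relaxation without added clusters;
\item[(b)] some node $r$ has two labels, both active, and each has a refutation of length at most $K$ produced by the SAC test;
\item[(c)] after all clusters of size at most $k$ are added, the value of the relaxation and the gain for each label of $r$ are at most $\varepsilon\,2^{-cK/k^2}$.
\end{enumerate}
\end{theorem}

So for $K\ge k^2/c$ the worst-case gain is $\varepsilon\,2^{-\Theta(K/k^2)}$. The two theorems also locate a threshold. Over instances with at most $n$ nodes and any number of labels, the worst-case gain tends to $0$ if $k/\sqrt n\to0$, and to $\varepsilon$ if $k/\sqrt n\to\infty$.

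In particular, triplets of original nodes cannot avoid an exponential loss. The loss disappears if their common node $r$ is replaced by a new node that points to the first deleted label used by the labeling.

\begin{theorem}\label{th:aux}
One can add a node $z$ with $K+1$ labels, and pairwise terms $\theta_{zv}$ with values in $\{0,\varepsilon\}$ for $v\in U$, so that:
\begin{enumerate}
\item[(a)] for every $x\in\calX$, the minimum of the new objective over $x_z$ equals $f[\theta](x)$;
\item[(b)] adding the triplets $\{z,u_i,v_i\}$, $i=1,\ldots,K$, gives gain $\varepsilon$.
\end{enumerate}
\end{theorem}

No larger gain can be guaranteed. Indeed, a labeling with $x_r=s$ may use a single tuple of non-minimal cost, which exceeds the minimum by only slightly more than $\varepsilon$.

When every active label of $r$ is refuted, the lower bound itself increases. In~\cite{LAK} this is shown by averaging the reparameterizations for the individual labels, which divides the guarantee by $|\calY_r|$. Our proofs avoid that factor.

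\begin{corollary}\label{cor:bound}
Suppose that every $s\in\calY_r$ has a refutation of length at most $K$. After adding the clusters of Theorem~\ref{th:clusters} for all of them, some reparameterization satisfies $\Phi(\thetabar)\ge\Phi(\theta)+\varepsilon\,2^{-144K/k^2}$. With one auxiliary node and at most $K|\calY_r|$ triplets, one obtains $\Phi(\thetabar)\ge\Phi(\theta)+\varepsilon$.
\end{corollary}

\myparagraph{Discussion of results}
Let $d$ be the largest number of labels of a node. The relaxation in Theorem~\ref{th:clusters} has size $(Kd)^{O(k)}$, so its role is mainly to describe what clusters can achieve. The relaxation in Theorem~\ref{th:aux} has polynomial size: each triplet has at most $(K+1)d^2$ entries, compared with $d^3$ in~\cite{LAK}. Like the theorem of~\cite{LAK}, our results assert that a reparameterization exists. It can be found by linear programming. We make no claim about how quickly message passing finds it, and we have not run experiments.

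\appendix
\section{Proofs of the guarantees from Section~\ref{sec:theory}}
By subtracting constants we may assume that $\min\theta_\alpha=0$ for every factor. For a set $\calT$ of tuples, $\mu(\calT)$ is the sum of the corresponding entries of $\mu$.

\begin{lemma}\label{lem:dual}
Let $\calT$ be a set of tuples of $\calF'$ of cost at least $\varepsilon$, none of them on the factor $\{r\}$. Let $\calL\subseteq\calX_r$ and $\gamma\ge0$. Suppose that
\[
\mu(\calT)\ge\gamma\sum_{a\in\calL}\mu_r(a)\qquad\text{for all }\mu\in\calC(\calF').
\]
Then there is a reparameterization $\thetabar\ge0$ with $\thetabar_r(a)\ge\theta_r(a)+\gamma\varepsilon\ind{a\in\calL}$ for all $a\in\calX_r$.
\end{lemma}
\begin{proof}
Let the vector $\rho$ be $\varepsilon$ on $\calT$, $-\gamma\varepsilon$ on the labels $\calL$ of $r$, and zero elsewhere. Then $\langle\rho,\mu\rangle\ge0$ on $\calC(\calF')$. By Farkas' lemma there are multipliers $\lambda$ for~\eqref{eq:marg} with $\rho^\lambda\ge0$. Now $\thetabar=\theta^\lambda=(\theta-\rho)+\rho^\lambda\ge\theta-\rho$ has the required properties.
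\end{proof}

From now on, $\calT$ denotes the set of inactive tuples that are not on the factor $\{r\}$.

\begin{proof}[Proof of Theorem~\ref{th:clusters}]
Fix $\mu\in\calC(\calF^{(k)})$. We work with functions of a labeling $x$ of $U$ with $x_r=s$. If $\varphi$ depends only on a set $\beta\subseteq U\setminus\{r\}$ of at most $k-1$ nodes, put
\[
\pE\varphi=\sum_{x_\beta}\mu_{\beta\cup\{r\}}(x_\beta,s)\,\varphi(x_\beta).
\]
This extends to a linear functional on the span of such functions. To see this, choose a default label at each node. The products of indicators of non-default labels at distinct nodes form a basis of all functions, and a function of $x_\beta$ is a combination of products inside $\beta$. By~\eqref{eq:marg}, the formula therefore agrees with the linear extension of its values on the basis.

A non-negative function that can be evaluated by reading at most $k-1$ nodes adaptively is a non-negative combination of the indicators of the leaves of its decision tree. This gives the rule that we use for all inequalities below:
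\begin{equation}\label{eq:rule}
\text{if }\varphi\le\varphi'\text{, and both can be evaluated with }k-1\text{ reads in total, then }\pE\varphi\le\pE\varphi'.
\end{equation}
Let $Z=\sum_\omega\pE\ind{x\text{ uses }\omega}$, where $\omega$ ranges over the tuples of $\calT$ inside $U$. We have $0\le Z\le\mu(\calT)$ and $\pE1=\mu_r(s)$. By Lemma~\ref{lem:dual}, gain $\gamma\varepsilon$ follows once we prove
\begin{equation}\label{eq:goal}
Z\ge\gamma\,\pE1 .
\end{equation}
Call an index $i$ \emph{used} if $x_{v_i}=a_i$. The index $K$ is always used, and distinct used indices belong to distinct nodes.

\myparagraph{Small clusters}
Let $p_i=\pE\ind{i\text{ is used}}$. By Definition~\ref{def:ref}, if $i$ is used, then either $x$ uses a tuple of $\calT$ inside $\{u_i,v_i\}$, or some $j<i$ with $v_j=u_i$ is used. This implication involves only two nodes, so $p_i\le Z+\sum_{j<i}p_j$. Hence $\pE1=p_K\le2^{K-1}Z$, which proves the theorem for $3\le k\le8$. Assume from now on that $q\ge2$. Rule~\eqref{eq:rule} then allows $4q$ reads.

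\myparagraph{Descents}
A \emph{step} from a used index $i$ reads $x_{u_i}$. In case (i) of Definition~\ref{def:ref} it reports one tuple of $\calT$ used by $x$, and stops. Otherwise it moves to the used index $j<i$ from case (ii). A \emph{descent} performs steps until it reports a tuple or has made $2q$ steps. Let $\sigma$ be the indicator that it reports a tuple, and let $\Lambda$ be the set of indices to which it moves. These indices are used and are smaller than the starting index. Moreover $|\Lambda|\le2q$, with equality if $\sigma=0$. Thus
\begin{equation}\label{eq:descent}
\ind{\text{the descent is started}}\le\sigma+\frac{|\Lambda|}{2q},
\end{equation}
where we set $\sigma=0$ and $\Lambda=\varnothing$ if no descent is started.

The starting index will always be chosen with at most $q$ reads, so the whole descent is determined by $3q$ reads. The inequality $\ind{\omega\text{ is reported}}\le\ind{x\text{ uses }\omega}$ takes at most $3q+2\le4q$ reads. Summing over $\omega$ gives
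\begin{equation}\label{eq:success}
\pE\sigma\le Z.
\end{equation}

\myparagraph{The bound in terms of $K$}
Split $1,\ldots,K-1$ into consecutive blocks $I_1,\ldots,I_T$ of size $q^2$, where $T\le\lceil K/q^2\rceil$. The last block is padded with dummy indices that are never used. Put
\[
F_t=\avg_{R\in I_t^q}\pE\ind{\text{some entry of }R\text{ is used}},
\]
where $\avg$ denotes the uniform average. For a descent, write $N_t=|\Lambda\cap I_t|$. We need two estimates for $N_t$.

The first holds for every descent and every block $t$:
\begin{equation}\label{eq:other}
\frac{\pE N_t}{2q}\le\frac32F_t .
\end{equation}
Indeed, $N\mapsto1-(1-N/q^2)^q$ is concave on $[0,2q]$, vanishes at $0$, and is at least $1-e^{-2}>2/3$ at $2q$. So, pointwise,
\[
\frac23\cdot\frac{N_t}{2q}\le1-\Big(1-\frac{N_t}{q^2}\Big)^q=\avg_{R'\in I_t^q}\ind{\text{some entry of }R'\text{ is in }\Lambda}.
\]
Both sides are determined by $3q$ reads. For each fixed $R'$, the last bracket is at most $\ind{\text{some entry of }R'\text{ is used}}$, and this comparison takes $4q$ reads. This proves~\eqref{eq:other}.

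For the second estimate, let $R\in I_t^q$, and start the descent from the smallest used entry of $R$, if there is one. Then
\begin{equation}\label{eq:same}
\avg_{R\in I_t^q}\frac{\pE N_t}{2q}\le\frac12F_t .
\end{equation}
To prove this, extend $R=(j_1,\ldots,j_q)$ by one more entry $j_{q+1}\in I_t$. For $1\le p\le q+1$, let $e_p$ be the indicator that $j_p$ is used, that at least one other entry is used, and that all other used entries are strictly larger than $j_p$. These events are disjoint, and each implies that some entry of $R$ is used. By symmetry, the average of $\pE e_p$ over $I_t^{q+1}$ does not depend on $p$. It is therefore at most $F_t/(q+1)$. Also $\ind{j_{q+1}\in\Lambda}\le e_{q+1}$, which takes $3q+1$ reads. Averaging gives $\avg_R\pE N_t/q^2\le F_t/(q+1)$, and~\eqref{eq:same} follows.

Apply $\pE$ to~\eqref{eq:descent} for this descent and average over $R$. Since $\Lambda\subseteq I_1\cup\dots\cup I_t$, inequalities \eqref{eq:success}--\eqref{eq:same} give
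\[
F_t\le Z+\frac12F_t+\frac32\sum_{t'<t}F_{t'}.
\]
Let $A_t=Z+\frac32\sum_{t'\le t}F_{t'}$. Then $F_t\le2A_{t-1}$, so $A_t\le4A_{t-1}$ and $A_T\le4^TZ$. Finally, \eqref{eq:descent}--\eqref{eq:other} for the descent from $K$ give $\pE1\le A_T$. This proves~\eqref{eq:goal} with $\gamma=4^{-\lceil K/q^2\rceil}$.

\myparagraph{The bound in terms of $n$}
Let $m=\lfloor q^2/n\rfloor$. We may assume $m\ge1$. If $n\le2q$, the descent from $K$ always reports a tuple, and~\eqref{eq:success} gives $\pE1\le Z$. So assume $n>2q$, which implies $m\le q$.

Let $V'=\{v_1,\ldots,v_K\}$. The \emph{time} of a node in $V'$ is the used index at that node, or $\infty$ if there is none. For $R\in(V')^q$, start the descent from the minimum of $K$ and the times of the entries of $R$. Pointwise,
\[
(1-\sigma)\Big(\frac{2q}n\Big)^m\le\avg_{R'\in(V')^m}\ind{\text{all entries of }R'\text{ have their times in }\Lambda}.
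\]
The event on the right implies that every entry of $R'$ has a strictly smaller time than every entry of $R$. This implication takes $3q+m\le4q$ reads. Among the $\binom{q+m}m$ ways to choose $m$ positions of a $(q+m)$-tuple, at most one has all its times strictly below the others. By symmetry,
\[
\Big(\frac{2q}n\Big)^m\avg_R\pE(1-\sigma)\le\binom{q+m}m^{-1}\pE1\le\Big(\frac mq\Big)^m\pE1 .
\]
Together with~\eqref{eq:success}, this yields $\pE1-Z\le(mn/2q^2)^m\,\pE1\le2^{-m}\pE1$. So~\eqref{eq:goal} holds with $\gamma=1-2^{-m}$.

\myparagraph{Combining the bounds}
If $K\ge q^2$, the first bound is at least $16^{-K/q^2}$. If $K<q^2$, then $m\ge1$ and $2^m\ge m+1>q^2/n\ge q^2/K$. Since $1-y\ge4^{-y}$ on $[0,\frac12]$, the second bound is then at least $4^{-K/q^2}$. Finally, $q\ge k/6$ for $k\ge9$, so in both cases $\gamma\ge2^{-144K/k^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aux}]
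Let $\calX_z=\{0,1,\ldots,K\}$. We give cost $\varepsilon$ to the pair $(0,s)$ on $\{z,r\}$. For $i\ge1$, we give cost $\varepsilon$ to the pair $(i,b)$ on $\{z,v\}$ if at least one of the following holds:
\begin{itemize}
\item $v=r$ and $b\ne s$;
\item $v=v_i$ and $b\ne a_i$;
\item $v=u_i$ and $(v,b)=(v_j,a_j)$ for some $j<i$.
\end{itemize}
All other new costs are zero. Let $\calT_i$ be the set of penalized pairs with $x_z=i$.

If $x_r\ne s$, then $x_z=0$ incurs no penalty. If $x_r=s$, then the smallest used index incurs no penalty. This proves (a), and shows that every new table has minimum zero.

For (b), let $\mu$ belong to the cone of the enlarged family. By Definition~\ref{def:ref}, every labeling of $\{z,u_i,v_i\}$ with $x_z=i$ contains a pair from $\calT_i$ or a tuple from $\calT$. Hence
\[
\mu_z(i)\le\mu(\calT_i)+\sum_{(\alpha,x_\alpha)\in\calT:\ \alpha\subseteq\{u_i,v_i\}}\mu_{\alpha\cup\{z\}}(x_\alpha,i).
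\]
When we sum over $i$, the terms belonging to a fixed tuple $(\alpha,x_\alpha)$ add up to at most $\mu_\alpha(x_\alpha)$. Therefore
\[
\mu_r(s)\le\mu(\calT_0)+\sum_{i=1}^K\mu_z(i)\le\mu(\calT\cup\calT_0\cup\dots\cup\calT_K).
\]
Lemma~\ref{lem:dual} with $\gamma=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
Write $Z_s$ for the quantity $Z$ associated with the label $s$. A tuple contributes to $Z_s$ only the part of its mass that has $x_r=s$. So~\eqref{eq:goal} gives $\mu(\calT)\ge\sum_sZ_s\ge\gamma\sum_{s\in\calY_r}\mu_r(s)$, with $\gamma=2^{-144K/k^2}$. Apply Lemma~\ref{lem:dual} with $\calL=\calY_r$. The inactive labels of $r$ already cost more than $\varepsilon$, so $\min\thetabar_r\ge\gamma\varepsilon$. All other minima are non-negative.

For the second statement, give $z$ the label $0$ and one label $(s,i)$ for each index $i$ of the refutation of each $s\in\calY_r$. Penalize $(0,s)$ on $\{z,r\}$ for all $s\in\calY_r$, and define the penalties for $(s,i)$ as above. The same summation bounds $\sum_{s\in\calY_r}\mu_r(s)$ by the total mass of $\calT$ and the penalized pairs. Lemma~\ref{lem:dual} now applies with $\gamma=1$.
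\end{proof}

\section{Proof of Theorem~\ref{th:optimal}}
Consider a set of vertices in a directed acyclic graph that contains a given root, and contains a child of each of its non-sink members. Such a set must contain a sink. We construct consistent local distributions that obey both rules, but give the sinks exponentially small total mass. We then encode the rules as an instance of~\eqref{eq:objective}.

\subsection{Local distributions}
We describe a random vertex set $X$ by its \emph{avoidance function} $\mathsf A_X(S)=\Pr[X\cap S=\varnothing]$. More generally, let $P$ be a real function on vertex sets of size at most $h$. For $Y\subseteq Q$ with $|Q|\le h$, put
\[
P[Q,Y]=\sum_{Y'\subseteq Y}(-1)^{|Y'|}P\big((Q\setminus Y)\cup Y'\big).
\]
By M\"obius inversion, $P[Q,\cdot]$ is the unique signed measure on the subsets of $Q$ that satisfies $P(S)=\sum_{Y\subseteq Q\setminus S}P[Q,Y]$ for all $S\subseteq Q$. The following facts are immediate from this.
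\begin{itemize}
\item The measures $P[Q,\cdot]$ have total mass $P(\varnothing)$ and are consistent under marginalization. Also $P[Q,\varnothing]=P(Q)$.
\item $\mathsf A_X[Q,Y]=\Pr[X\cap Q=Y]$.
\item For a pointwise product, $(PP')[Q,Y]=\sum_{Y_1\cup Y_2=Y}P[Q,Y_1]\,P'[Q,Y_2]$.
\end{itemize}
Call $P$ \emph{positive on $Q$} if $P[Q,\cdot]\ge0$. Products and non-negative combinations preserve this property. When $P(\varnothing)=1$, we call $1-P(\{v\})$ the \emph{mass} of $v$.

\begin{proposition}\label{prop:dag}
There is a constant $\Delta$ with the following property. For all integers $h\ge\Delta+2$ and $T\ge1$, there is a directed acyclic graph with $O(Th^2)$ vertices and out-degrees at most $\Delta+1$, a non-sink vertex $o$, and a function $P$ with $P(\varnothing)=1$, such that:
\begin{enumerate}
\item[(a)] $P$ is positive on every set of size at most $h/2$;
\item[(b)] $P(\{o\})=0$, and $P(\Gamma_v)=P(\Gamma_v\cup\{v\})$ for every non-sink $v$, where $\Gamma_v$ is its set of children;
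\item[(c)] the total mass of the sinks is at most $4\,(65/66)^T$.
\end{enumerate}
\end{proposition}

Condition (b) says that, with probability one, the root is present and no non-sink is present without one of its children. The next three subsections prove the proposition.

\subsection{The construction}
Let $w$ be the least perfect square with $w\ge8h$. For every perfect square $w$, the Margulis--Gabber--Galil multigraph on $w$ vertices is 8-regular, and its non-trivial eigenvalues have absolute value at most $5\sqrt2$~\cite[Section 8]{HLW}. Take a sufficiently large fixed power of its normalized adjacency matrix. This is a symmetric stochastic matrix $M$ whose entries are multiples of $1/\Delta$ for an absolute constant $\Delta$, and
\begin{equation}\label{eq:expander}
\|M\xi\|_2\le\tfrac1{12}\|\xi\|_2\qquad\text{whenever }\textstyle\sum_i\xi_i=0.
\end{equation}
Each row and column has at most $\Delta$ non-zero entries. Let $L=O(h)$ be the least integer with
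\begin{equation}\label{eq:L}
2^{L-1}\ge w^2\,2^{4h}\Delta^{2\Delta h}.
\end{equation}

\myparagraph{The graph}
The \emph{grid vertices} are the pairs $(\ell,i)$ with $0\le\ell<TL$ and $i\in[w]=\{1,\ldots,w\}$. We call $\ell$ the \emph{layer}. There is an arc $(\ell,i)\to(\ell+1,j)$ whenever $M_{ij}>0$. For $0\le t<T$, \emph{epoch} $t$ consists of the layers $tL,\ldots,(t+1)L-1$.

For $1\le t<T$, each vertex $v$ of layer $tL-1$ also \emph{owns} a chain $v\to c_{v,1}\to\dots\to c_{v,w}$ of new vertices, with further arcs $c_{v,j}\to(tL,j)$. A chain vertex is assigned to the epoch of its owner. The sinks are exactly the vertices of the last layer. The graph has at most $TLw+Tw^2=O(Th^2)$ vertices.

\myparagraph{A signed component}
A \emph{walk} is the vertex set of the Markov chain $M$ on the grid, run from its starting vertex to the last layer. For $g\in[w]$, let $W_{t,g}$ be the avoidance function of the walk from $(tL,g)$. Put
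\[
W_t=\avg_{g\in[w]}W_{t,g},\qquad\qquad D_{t,g}=W_{t,g}/W_t .
\]
A walk with a uniform start is uniform in every later layer. Hence $W_t(S)\ge1-h/w\ge7/8$ for $|S|\le h$, and $D_{t,g}$ is well defined. Informally, it describes a walk from $g$ together with ``minus one'' uniform walk.

If the walk from $(tL,g)$ ends at the sink $v$ with probability $\pi_v$, then the total mass of the sinks under $D_{t,g}$ is
\begin{equation}\label{eq:zero}
\sum_v\Big(1-\frac{1-\pi_v}{1-1/w}\Big)=w-\frac{w-1}{1-1/w}=0 .
\end{equation}
However, $D_{t,g}$ is not positive. We compensate for this with true distributions.

\myparagraph{The compensating distributions}
Define a random set $X_{t,g}$ of grid vertices in epochs $\ge t$ as follows.
\begin{itemize}
\item With probability $1-1/w$ it is \emph{sparse}. It is the union of a walk from $(tL,g)$ and $N$ further walks with uniform starts in layer $tL$, all independent. Here $\Pr[N=j]=\frac13(\frac23)^j$ for $j\ge0$, so $\mathbb EN=2$.
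\item With probability $1/w$ it is \emph{dense}. The vertex $(tL,g)$ is a \emph{seed}, and every other grid vertex in epochs $\ge t$ is a seed with probability $1/2$. Each non-sink grid vertex picks one successor according to $M$. All choices are independent. The set consists of the seeds and all vertices reached from them along the picked arcs.
\end{itemize}
For $t<t'<T$ and $g'\in[w]$, define $X_{t,g}^{t',g'}$ by removing the epochs $\ge t'$ from $X_{t,g}$, and adding $c_{v,1},\ldots,c_{v,g'}$ for every $v\in X_{t,g}$ in layer $t'L-1$. This directs all paths to the single vertex $(t'L,g')$.

By backward recursion on $t$, define
\begin{equation}\label{eq:rec}
P_{t,g}=\frac1{33}D_{t,g}+\frac{32}{33}\sum_{t'=t+1}^\infty2^{t-t'}H_{t,g}^{t'},
\qquad
H_{t,g}^{t'}=
\begin{cases}
\displaystyle\avg_{g'\in[w]}\ \mathsf A_{X_{t,g}^{t',g'}}\cdot P_{t',g'}&\text{if }t'<T,\\[8pt]
\mathsf A_{X_{t,g}}&\text{if }t'\ge T.
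\end{cases}
\end{equation}
The coefficients sum to one, so $P_{t,g}(\varnothing)=1$. The function $P_{t,g}$ ignores all vertices in epochs $<t$. In particular, the two factors in the definition of $H_{t,g}^{t'}$ depend on disjoint sets of vertices. We write $P_t=\avg_gP_{t,g}$.

\subsection{Dominating the signed component}
For a vertex set $S$, let $\overline S$ be the set of grid vertices from which the walk meets $S$ with probability one.

\begin{lemma}\label{lem:closure}
If $|S|\le h$ then $|\overline S|\le2h$.
\end{lemma}
\begin{proof}
Let $S_\ell$ and $C_\ell$ be the sets of grid vertices of $S$ and $\overline S$ in layer $\ell$. They coincide in the last layer. In any other layer, the vector $M\mathbf1_{C_{\ell+1}}$ equals 1 on $C_\ell\setminus S_\ell$. By~\eqref{eq:expander},
\[
|C_\ell|-|S_\ell|\le\|M\mathbf1_{C_{\ell+1}}\|_2^2\le\frac{|C_{\ell+1}|^2}w+\frac{|C_{\ell+1}|}{144}.
\]
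Since $2h\le w/4$, backward induction gives $|C_\ell|\le|S_\ell|+\frac12|C_{\ell+1}|\le2h$. Summing over the layers yields $|\overline S|\le h+\frac12|\overline S|$.
\end{proof}

\begin{lemma}\label{lem:forget}
Let $y$ be a grid vertex in layer $\ell_0\ge tL$, and let $|S\cup\{y\}|\le h$. Then
\[
|D_{t,g}(S)-D_{t,g}(S\cup\{y\})|\le2\sqrt w\;2^{-(\ell_0-tL)}.
\]
\end{lemma}
\begin{proof}
For $\xi\in\mathbb R^w$, write $\langle\xi\rangle$ for its mean and $\|\xi\|=\|\xi\|_2/\sqrt w$. Then $|\langle\xi\rangle|\le\|\xi\|$. Let $\phi_\ell(i)$ be the probability that the walk from $(\ell,i)$ avoids $S$, and let $\psi_\ell=\phi_\ell/\langle\phi_\ell\rangle$. We have $\frac12\le\langle\phi_\ell\rangle\le1$, so $\psi_\ell\in[0,2]^w$. Also $D_{t,g}(S)=\psi_{tL}(g)$. Primes denote the same objects for $S\cup\{y\}$.

Fix $\ell<\ell_0$. Let $\Pi$ be the projection that zeroes the coordinates of $S$ in layer $\ell$. It is the same for both sets. Put $\xi=\Pi M\psi_{\ell+1}=\phi_\ell/\langle\phi_{\ell+1}\rangle$ and $\xi'=\Pi M\psi'_{\ell+1}$. Then $\langle\xi\rangle\ge\frac12$, $\psi_\ell=\xi/\langle\xi\rangle$ and $\psi'_\ell=\xi'/\langle\xi'\rangle$. Hence
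\[
\psi_\ell-\psi'_\ell=\frac{(\xi-\xi')+\langle\xi'-\xi\rangle\,\psi'_\ell}{\langle\xi\rangle},
\qquad\text{and so}\qquad\|\psi_\ell-\psi'_\ell\|\le6\|\xi-\xi'\|.
\]
The vector $\psi_{\ell+1}-\psi'_{\ell+1}$ has mean zero. By~\eqref{eq:expander}, it follows that $\|\psi_\ell-\psi'_\ell\|\le\frac12\|\psi_{\ell+1}-\psi'_{\ell+1}\|$. To finish, note that $\|\psi_{\ell_0}-\psi'_{\ell_0}\|\le2$, and that every coordinate of a vector is at most $\sqrt w$ times its norm in absolute value.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $\varnothing\ne Y\subseteq Q$ with $|Q|\le h$ and $D_{t,g}[Q,Y]\ne0$. Then $Y$ consists of grid vertices in epochs $\ge t$. If $\tau$ is the last epoch that meets $Y$, then
\[
\big|D_{t,g}[Q,Y]\big|\le4\cdot2^{t-\tau}\,\Pr[X_{t,g}\cap Q=Y].
\]
\end{lemma}
\begin{proof}
Put $S=Q\setminus Y$. For any $y\in Y$, pairing the terms of the defining sum gives
\begin{equation}\label{eq:pair}
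D_{t,g}[Q,Y]=\sum_{Y'\subseteq Y\setminus\{y\}}(-1)^{|Y'|}\Big(D_{t,g}(S\cup Y')-D_{t,g}(S\cup Y'\cup\{y\})\Big).
\end{equation}
If $y$ is a chain vertex or lies in an epoch $<t$, then all the differences vanish. This proves the first claim.

\emph{Case $\tau=t$.} We use the sparse distribution. Its avoidance function is $W_{t,g}/(3-2W_t)$. Let $a=W_t(Q)\ge7/8$, and put $\widehat W=W_t-a$ on the subsets of $Q$. Then $0\le\widehat W\le1/8$. The measure $\widehat W[Q,\cdot]$ is $W_t[Q,\cdot]$ with the atom at $\varnothing$ removed, so $\widehat W$ is positive on $Q$. We have the convergent expansions
\[
D_{t,g}=\sum_{j\ge0}\frac{(-1)^j}{a^{j+1}}\,W_{t,g}\widehat W^j,
\qquad\qquad
\frac{W_{t,g}}{3-2W_t}=\sum_{j\ge0}\frac{2^j}{(3-2a)^{j+1}}\,W_{t,g}\widehat W^j .
\]
Each $W_{t,g}\widehat W^j$ is positive on $Q$. Since $3-2a\le2a$, each coefficient of the first series is, in absolute value, at most twice the matching coefficient of the second. The set $X_{t,g}$ is sparse with probability at least $1/2$, and the bound follows.

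\emph{Case $\tau>t$.} We use the dense distribution. Choose $y\in Y$ in epoch $\tau$. By~\eqref{eq:pair}, Lemma~\ref{lem:forget} and~\eqref{eq:L},
\begin{equation}\label{eq:small}
\big|D_{t,g}[Q,Y]\big|\le2^h\sqrt w\;2^{-(\tau-t)L}\le2^{t-\tau}\,2^h\sqrt w\;2^{1-L}\le2^{t-\tau}\,w^{-1}\,2^{-3h}\Delta^{-2\Delta h}.
\end{equation}

We claim that $\overline S$ contains neither $(tL,g)$ nor any vertex of $Y$. If $(tL,g)\in\overline S$, then $W_{t,g}$ vanishes on all supersets of $S$. If some $y\in Y$ lies in $\overline S$, then every walk through $y$ meets $S$, so all the differences in~\eqref{eq:pair} vanish. Either case contradicts $D_{t,g}[Q,Y]\ne0$.

In the dense distribution, consider the event that all vertices of $Y$ are seeds, no vertex of $\overline S$ is a seed, and no vertex outside $\overline S$ picks a successor in $\overline S$. On this event $X_{t,g}\cap Q=Y$. By Lemma~\ref{lem:closure}, the conditions on the seeds hold with probability at least $2^{-3h}$. At most $2\Delta h$ grid vertices have a successor in $\overline S$. Each of them that is outside $\overline S$ also has a grid successor outside $\overline S$, and picks one with probability at least $1/\Delta$. Therefore
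\[
\Pr[X_{t,g}\cap Q=Y]\ge w^{-1}\,2^{-3h}\Delta^{-2\Delta h}.
\]
Comparing this with~\eqref{eq:small} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dag}}
Take $o=(0,1)$ and $P=P_{0,1}$. We prove each part for all $P_{t,g}$ by backward induction on $t$.

\myparagraph{Part (a)}
We first show that every vertex $v$ has mass at most $4/w$ under $P_t$. Average~\eqref{eq:rec} over $g$. The function $\avg_gD_{t,g}$ is identically 1, so it gives $v$ mass zero. Now consider $\avg_gH_{t,g}^{t'}$. If $v$ is in an epoch $\ge t'$, its mass equals its mass under $P_{t'}$, and induction applies. Otherwise its mass is at most the probability that $v$ (or its owner, for a chain vertex) belongs to $X_{t,g}$ for uniform $g$. The sparse case contributes at most $3/w$ to this probability, and the dense case at most $1/w$.

Call a set \emph{closed} if it contains the owner of each of its chain vertices. Every set of size at most $h/2$ lies in a closed set of size at most $h$. So it suffices to prove that $P_{t,g}$ is positive on each closed $Q$ with $|Q|\le h$.

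By induction, all the functions $H_{t,g}^{t'}$ are positive on $Q$. Moreover, for $t<t'<T$ the measure $P_{t'}[Q,\cdot]$ is a probability distribution, so the union bound gives
\begin{equation}\label{eq:half}
P_{t'}(Q)\ge1-4h/w\ge\tfrac12 .
\end{equation}
It remains to consider sets $Y$ with $D_{t,g}[Q,Y]<0$. Such a set is non-empty, because $D_{t,g}(Q)\ge0$. Let $\tau$ be as in Lemma~\ref{lem:dom}, and put $p=\Pr[X_{t,g}\cap Q=Y]$ and $t'=\tau+2$. We claim that
\begin{equation}\label{eq:H}
H_{t,g}^{t'}[Q,Y]\ge p/2 .
\end{equation}
This is clear if $t'\ge T$. Let $t'<T$, and suppose that $X_{t,g}\cap Q=Y$. Passing to $X_{t,g}^{t',g'}$ removes no vertex of $Y$. The owners of the added chain vertices belong to $X_{t,g}$ and lie in epoch $\tau+1$, so they are not in $Q$. Since $Q$ is closed, the added vertices are not in $Q$ either. Hence $X_{t,g}^{t',g'}\cap Q=Y$ for every $g'$. In the product formula, keep only the term with $Y_1=Y$ and $Y_2=\varnothing$. This gives
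\[
H_{t,g}^{t'}[Q,Y]\ge p\,\avg_{g'}P_{t',g'}(Q)=p\,P_{t'}(Q),
\]
and~\eqref{eq:H} follows from~\eqref{eq:half}. Finally, \eqref{eq:rec}, \eqref{eq:H} and Lemma~\ref{lem:dom} yield
\[
P_{t,g}[Q,Y]\ge-\frac4{33}\,2^{t-\tau}p+\frac{32}{33}\,2^{t-\tau-2}\,\frac p2=0 .
\]

\myparagraph{Part (b)}
Every term of~\eqref{eq:rec} vanishes on sets that contain $(tL,g)$, and hence so does $P_{t,g}$. Now let $v$ be a non-sink. If a walk, or the set $X_{t,g}$, contains $v$, then it contains a child of $v$. So each of $W_{t,g}$, $W_t$, $D_{t,g}$ and $\mathsf A_{X_{t,g}}$ takes equal values on $\Gamma_v$ and $\Gamma_v\cup\{v\}$.

Consider next the product $\mathsf A_{X_{t,g}^{t',g'}}\cdot P_{t',g'}$. If $(t'L,g')\in\Gamma_v$, the second factor vanishes on both sets. Otherwise $X_{t,g}^{t',g'}$ contains a child of $v$ whenever it contains $v$. The first factor then takes equal values on the two sets, and so does the second, by induction.

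\myparagraph{Part (c)}
Let $\eta=65/66$. We show that the sinks have total mass at most $4\eta^{T-t}$ under $P_{t,g}$. Under $H_{t,g}^{t'}$ their total mass is at most $4\eta^{T-t'}$. For $t'<T$ this is the induction hypothesis. For $t'\ge T$ it holds because the expected number of sinks in $X_{t,g}$ is at most $3+w\cdot\frac1w=4$. By~\eqref{eq:zero} and~\eqref{eq:rec}, the total mass under $P_{t,g}$ is at most
\[
\frac{32}{33}\sum_{j\ge1}2^{-j}\cdot4\eta^{T-t-j}=4\eta^{T-t}\cdot\frac{32}{33}\cdot\frac1{2\eta-1}=4\eta^{T-t}.
\]
This completes the proof of the proposition. \qed

\subsection{The MAP-MRF instance}
Apply Proposition~\ref{prop:dag} with $h=2(\Delta+2)k$, and with $T$ to be chosen below. The instance has a node $r$ with two labels. For each label $s$ of $r$, it has a separate copy of the following nodes and edges.

A sink $v$ is represented by one node $v^1$ with labels $\{0,1\}$. A non-sink $v$ with children $y_1,\ldots,y_m$ is represented by nodes $v^1,\ldots,v^m$. These have labels $\{0,1,2\}$, except that $v^m$ has labels $\{0,1\}$. The following pairs cost $2\varepsilon$:
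\[
(x_{v^j},x_{y_j^1})=(1,0),\qquad(x_{v^j},x_{v^{j+1}})=(2,0),\qquad(x_r,x_{o^1})=(s,0),
\]
and $(x_r,x_{v^1})=(s,1)$ for every sink $v$. All other costs are zero, and the edges are the pairs of nodes just listed.

The total number of labels is at most $CTk^2$ for an absolute constant $C$. Set $T=\lfloor K/(Ck^2)\rfloor$, which is at least 1 when $c\le1/C$. We now verify the three parts of Theorem~\ref{th:optimal}.

\myparagraph{Part (a)}
Clearly $\Phi(\theta)=0$. Give each node the uniform distribution. Every edge has exactly one pair of positive cost, and each of its two labels has probability at most $1/2$. The two marginals can therefore be coupled so as to avoid that pair. So the relaxation has value zero.

\myparagraph{Part (b)}
Fix $x_r=s$. In the copy for $s$, AC deletes label 1 at every sink. It then deletes all non-zero labels, treating the vertices in reverse topological order and the nodes $v^j$ in decreasing order of $j$. After that, $s$ has no support at $o^1$, so the test fails. The resulting refutation is no longer than the total number of labels.

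\myparagraph{Part (c)}
Fix $s$. Decode a vertex set $Y$ into a labeling as follows. Set $x_r=s$, and label the other copy with zeros. In the copy for $s$, set $x_{v^1}=\ind{v\in Y}$ for each sink $v$. If a non-sink $v$ is in $Y$ and $y_j$ is its first child in $Y$, give $v^1,\ldots,v^m$ the labels $2,\ldots,2,1,0,\ldots,0$, with the 1 in position $j$. All remaining nodes get label 0.

The label of each node depends on at most $\Delta+2$ vertices. So a cluster $\alpha$ of size at most $k$ depends on a set $Q$ of at most $h/2$ vertices. Let $\mu_\alpha$ be the image of $P[Q,\cdot]$ under the decoding. By Proposition~\ref{prop:dag}(a) these are probability distributions, and they are consistent. Thus $\mu$ belongs to the local polytope with all clusters of size at most $k$, and $\mu_r(s)=1$.

By Proposition~\ref{prop:dag}(b), $v\in Y$ implies $x_{v^1}\ne0$ with probability one, and $o\in Y$ with probability one. Hence the only pairs of positive cost that can have positive mass are those between $r$ and the sinks. Proposition~\ref{prop:dag}(c) gives
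\[
\langle\theta,\mu\rangle\le8\varepsilon\,(65/66)^T\le\varepsilon\,2^{-cK/k^2}.
\]
The last inequality holds for all $K\ge k^2/c$ if the absolute constant $c$ is small enough. This bounds the value of the relaxation. Finally, any $\thetabar$ that satisfies~\eqref{eq:gain} is non-negative, so
\[
\delta\le\thetabar_r(s)\le\langle\thetabar,\mu\rangle=\langle\theta,\mu\rangle\le\varepsilon\,2^{-cK/k^2}.
\]
This proves Theorem~\ref{th:optimal}. \qed

\end{document}
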